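# A path-counting proof of the error bound for the $K$-compensated de Casteljau algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial in Bernstein form can be evaluated more accurately by capturing the rounding errors of the de Casteljau algorithm, then the errors made in processing those, and so on. Hermes proved that $K$ such levels give the accuracy of $K$ times the working precision, up to a final rounding. The result assumes floating point coefficients, a floating point argument in $[0,1]$, and no underflow or overflow. We give a short proof of this theorem with the same constants. The error left after $K$ levels is a sum over those paths through the computation that follow a rounding error exactly $K$ times, and the bound comes from counting these paths. In degree $n$, the leading constant $3^K\binom nK$ counts the ways to choose $K$ of the $n$ steps and one of three roundings in each.

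## 1. Introduction

The curves of geometric design are commonly stored by their Bernstein coefficients and evaluated by the de Casteljau algorithm. For $s\in[0,1]$, and barring underflow and overflow, the value computed with unit round-off $\mathbf u$ satisfies (Mainar and Peña, 1999)

$$
\frac{|p(s)-\mathtt{DeCasteljau}(p,s)|}{|p(s)|}\le \operatorname{cond}(p,s)\,\mathcal O(\mathbf u).
$$

Close to a multiple root, the condition number can be so large that no digit is guaranteed.

Compensated algorithms recover lost digits by computing rounding errors exactly and adding them back. Ogita, Rump and Oishi (2005) obtained $K$-fold accuracy in this way for sums and dot products, and Graillat, Langlois and Louvet (2009) did so for Horner's method. For the de Casteljau algorithm, Jiang, Li, Cheng and Su (2010) treated $K=2$. Hermes (2019, Theorem 4.2) gave an algorithm for general $K$ and proved, under the assumptions above, that in degree $n\ge2$

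$$
\begin{aligned}
\frac{|p(s)-\mathtt{CompDeCasteljauK}(p,s,K)|}{|p(s)|}\le{}& \mathbf u+\mathcal O(\mathbf u^2)\\
&+\left[\left(3^K\binom nK+\mathcal O(n^{K-1})\right)\mathbf u^K+\mathcal O(\mathbf u^{K+1})\right]\operatorname{cond}(p,s).
\end{aligned}
\tag{1.1}
$$

That proof, the only earlier one known to us, first bounds the local errors on each level in terms of the preceding level. It then derives four coupled inequalities for two families of Bernstein-weighted sums, and solves them by finite differences using two families of polynomials. The last level receives a separate rounding analysis, which is matched to those polynomials by rearranging a double sum.

We replace all of these steps by one count, Lemma 4.2. Each rounding splits a number $t$ into $(1+\delta)t$ and $-\delta t$. Part of a coefficient is lost only if it takes the second branch $K$ times, so it is enough to count the ways this can happen. No recursive inequalities are needed for the de Casteljau triangle. The count also gives a formula for the whole coefficient of $\mathbf u^K$, which reproduces the values that Hermes lists for $K\le4$.

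Following rounding errors along the paths of a computational graph is a classical technique (Bauer, 1974; Stummel, 1981). Networks of error-free gates are studied by Zhang and Aiken (2025), from whom we borrow the word *gate*. The algorithm, the exact remainder (4.3) and the operation counts $3$ and $5F$ all appear in Hermes (2019). Our contribution is the counting argument that leads directly from them to (1.1).

Section 2 fixes notation and Section 3 recalls the case $K=2$. Section 4 states the general algorithm and proves the bound. Since the algorithm is unchanged, we refer to Hermes (2019) for numerical experiments.

## 2. Basic notation and results

### 2.1. Floating Point and Forward Error Analysis

Let $\mathbb F$ be a set of binary floating point numbers, with rounded-to-nearest operations $\oplus,\ominus,\otimes$. We assume throughout that no underflow or overflow occurs. An operation with exact result $t$ then returns $(1+\delta)t$ with $|\delta|\le\mathbf u$ (Higham, 2002). We call $-\delta t$ its *rounding error*. Repeated $\oplus$ is evaluated from left to right.

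Constants in $\mathcal O(\mathbf u^m)$ depend only on $n$ and $K$, and constants in $\mathcal O(n^m)$ depend only on $K$.

### 2.2. Error-Free Transformation

Beyond this model, we use only the following classical fact.

**Theorem 2.1** (Knuth, 1969; Dekker, 1971; see Ogita et al., 2005, Theorem 3.4). *Let $a,b\in\mathbb F$. In the absence of underflow and overflow, the rounding errors of $a\oplus b$ and $a\otimes b$ belong to $\mathbb F$. The algorithms $\mathtt{TwoSum}(a,b)$ and $\mathtt{TwoProd}(a,b)$ return the respective rounded result together with its exact rounding error.*

### 2.3. de Casteljau Algorithm

With $B_{j,n}(s)=\binom nj(1-s)^{n-j}s^j$ and $s\in[0,1]$, put

$$
p(s)=\sum_{j=0}^n b_jB_{j,n}(s),\qquad
\widetilde p(s)=\sum_{j=0}^n|b_j|B_{j,n}(s),\qquad
\operatorname{cond}(p,s)=\frac{\widetilde p(s)}{|p(s)|}.
$$

In exact arithmetic, the de Casteljau recurrence

$$
b_j^{(n)}=b_j,\qquad b_j^{(k)}=(1-s)\,b_j^{(k+1)}+s\,b_{j+1}^{(k+1)}\quad(0\le j\le k<n)
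\tag{2.1}
$$

ends with $b_0^{(0)}=p(s)$. We call each position $(k,j)$ with $k<n$ a *cell*.

A *route* from $b_j$ leads from $(n,j)$ to $(0,0)$ through $n$ cells. Each step goes from some $(k+1,i)$ either to $(k,i)$, with factor $1-s$, or to $(k,i-1)$, with factor $s$. The product of these factors is the *weight* of the route. There are $\binom nj$ routes from $b_j$, each of weight $(1-s)^{n-j}s^j\ge0$, so their total weight is $B_{j,n}(s)$.

## 3. Compensated de Casteljau

The algorithm of Jiang et al. (2010) stores a value and a correction at each position. Let $[\widehat r,\rho]=\mathtt{TwoSum}(1,-s)$, so that

$$
\widehat r=(1+\delta)(1-s),\qquad \rho=-\delta(1-s),\qquad|\delta|\le\mathbf u.
\tag{3.1}
$$

The cell $(k,j)$ reads $(x_0,x_1)$ from $(k+1,j)$ and $(y_0,y_1)$ from $(k+1,j+1)$. It computes

$$
\begin{aligned}
z_0&=(\widehat r\otimes x_0)\oplus(s\otimes y_0),\\
z_1&=e_1\oplus e_2\oplus e_3\oplus(\rho\otimes x_0)\oplus(s\otimes y_1)\oplus(\widehat r\otimes x_1),
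\end{aligned}
$$

where $e_1,e_2,e_3$ are the rounding errors of the first line.

The first line divides $(1-s)x_0+sy_0$ exactly into five pieces: $z_0$, $e_1$, $e_2$, $e_3$ and $\rho x_0$. The second line collects the last four. Thus the only losses are those of the second line, and a third line could collect them in turn.

## 4. $K$-Compensated de Casteljau

### 4.1. Algorithm Specified

Continuing to $K$ lines gives Algorithm 4.2 of Hermes (2019), which we state with its local error subroutines written out. For $K=1$ we read it as the ordinary de Casteljau algorithm.

**Algorithm 4.1** ($\mathtt{CompDeCasteljauK}$).

1. Compute $[\widehat r,\rho]=\mathtt{TwoSum}(1,-s)$. For $j=0,\dots,n$, store the $K$-vector $(b_j,0,\dots,0)$ at $(n,j)$.

2. For $k=n-1,\dots,0$ and $j=0,\dots,k$, let $x$ and $y$ be the vectors at $(k+1,j)$ and $(k+1,j+1)$. Store at $(k,j)$ the vector $z$ given by
$$
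z_0=(\widehat r\otimes x_0)\oplus(s\otimes y_0)
\tag{4.1}
$$
and, for $F=1,\dots,K-1$,
$$
z_F=e_{F,1}\oplus\dots\oplus e_{F,5F-2}\oplus(\rho\otimes x_{F-1})\oplus(s\otimes y_F)\oplus(\widehat r\otimes x_F).
\tag{4.2}
$$
Here the $e_{F,i}$ are the rounding errors of all operations in the formula for $z_{F-1}$, obtained by Theorem 2.1.

3. Let $(v_0,\dots,v_{K-1})$ be the vector at $(0,0)$. Return $\mathtt{SumK}((v_0,\dots,v_{K-1}),K)$.

We call the formula for $z_F$ *level* $F$. Level $0$ has three operations. Level $F\ge1$ has $5F$ additions and three products, so it supplies the $5(F+1)-2$ errors that the next level expects. The order in which these errors are listed will not matter.

The routine $\mathtt{SumK}$ (Appendix A) makes $K-1$ passes over its vector. A pass adds the entries from left to right, leaving the rounded sum in the last position and the rounding errors in the others. An ordinary summation follows the last pass.

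### 4.2. Error bound for polynomial evaluation

We first dispose of step 3. The following is a form of Proposition 4.10 of Ogita et al. (2005), proved here for completeness.

**Lemma 4.1.** *Let $v_0,\dots,v_{K-1}\in\mathbb F$ have sum $S$, and let $R_0=|v_1|+\dots+|v_{K-1}|$. Then*

$$
|\mathtt{SumK}(v,K)-S|\le\left(\mathbf u+\mathcal O(\mathbf u^2)\right)|S|+\mathcal O(\mathbf u^K)\,R_0 .
$$

*Proof.* We may assume $K\ge2$. When at most $K$ numbers $w_j$ are added from left to right, the $i$th rounding error is at most $\mathbf u(1+\mathbf u)^{i-1}\sum|w_j|$ in magnitude. The magnitudes therefore total at most $g\sum|w_j|$, where $g=(1+\mathbf u)^{K-1}-1=\mathcal O(\mathbf u)$.

For $i\ge1$, let $R_i$ be the total magnitude of the first $K-1$ entries after $i$ passes. Passes preserve the sum $S$, so for every $i\ge0$ the one entry omitted from $R_i$ has magnitude at most $|S|+R_i$. Hence $R_{i+1}\le g(|S|+2R_i)$, and

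$$
R_{K-1}\le\mathcal O(\mathbf u)|S|+\mathcal O(\mathbf u^{K-1})R_0 .
$$

The closing summation adds the first $K-1$ entries with error at most $gR_{K-1}$. Its last addition thus rounds a number within $gR_{K-1}$ of $S$, and the result lies within $\mathbf u|S|+(1+\mathbf u)gR_{K-1}$ of $S$. ∎

To analyze step 2, we append a level $K$ that collects, in exact arithmetic, what the algorithm discards. It starts at zero in row $n$ and obeys

$$
z_K=e_{K,1}+\dots+e_{K,5K-2}+\rho x_{K-1}+sy_K+(1-s)x_K,
\tag{4.3}
$$

where the $e_{K,i}$ are the rounding errors of level $K-1$. Let $v_K$ be its value at $(0,0)$.

A *gate* receives one or two real numbers with sum $t$. It emits a *main output* $(1+\delta)t$ and an *error output* $-\delta t$, for some $|\delta|\le\mathbf u$. Each level $F<K$ of a cell consists of the following gates:

- a splitting gate, which receives $(1-s)x_F$ and, by (3.1), has main output $\widehat r x_F$ and error output $\rho x_F$;
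- a gate for each $\otimes$, which receives the exact product $\widehat r x_F$, $sy_F$ or $\rho x_{F-1}$;
- a gate for each $\oplus$, which receives the two operands.

Level $K$ has no gates. Main outputs stay on their level, and error outputs pass to the next.

The numbers entering a cell are $(1-s)x_F$ and $sy_F$ for $0\le F\le K$. By (4.1)–(4.3), each of them, and each output of a gate, goes to exactly one place: into a gate, or into one of $z_0,\dots,z_K$. Since gates preserve sums,

$$
\sum_{F=0}^K z_F=(1-s)\sum_{F=0}^K x_F+s\sum_{F=0}^K y_F .
$$

The totals therefore satisfy (2.1), and so

$$
p(s)=v_0+\dots+v_{K-1}+v_K.
\tag{4.4}
$$

From (4.1) and (4.2) we can also read off the gates that a number meets if it arrives on level $F<K$ and follows main outputs to $z_F$.

| Arriving number | Gates met |
|---|---|
| $(1-s)x_F$ | the splitting gate, one $\otimes$, one $\oplus$ |
| $sy_F$ | one $\otimes$, at most two $\oplus$ |
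| $\rho x_{F-1}$, for $F\ge1$ | one $\otimes$, three $\oplus$ |
| $e_{F,i}$, for $F\ge1$ | at most $5F$ additions |

Thus, on its way to $z_F$:

**(a)** a number entering the cell meets at most $3$ gates;

**(b)** an error output from level $F-1$ meets at most $5F$ gates.

These two facts lead to the numbers

$$
q_F(n)=\sum_{I\subseteq\{0,\dots,F-1\}}\binom n{|I|}\,3^{|I|}\prod_{\substack{0\le f<F\\ f\notin I}}5f .
\tag{4.5}
$$

**Lemma 4.2.** *Let $s\in[0,1]$ and $N=3n+5\binom K2$. For $0\le F\le K$,*

$$
|v_F|\le q_F(n)\,\mathbf u^F(1+\mathbf u)^N\,\widetilde p(s).
$$

*Proof.* Fix the input, and with it the $\delta$ of every gate. Each quantity is then a linear combination of its immediate predecessors. The coefficients are $1-s$ or $s$ on entering a cell, $1+\delta$ or $-\delta$ at a gate, and $1$ otherwise. Repeated substitution writes $v_F$ exactly as a sum over all paths from $b_0,\dots,b_n$ to $v_F$, since all other starting values are zero. A path from $b_j$ contributes $b_j$ times the product of the coefficients along it. The cells that it visits form a route.

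Say that a path *drops* when it leaves a gate by the error output. A path to $v_F$ drops exactly $F$ times, once from each level $f=0,\dots,F-1$.

*The size of a term.* Cut the path at each cell entrance and after each drop. By (a), each of the $n$ pieces starting at an entrance contains at most $3$ gates. By (b), the piece following the drop onto level $f$ contains at most $5f$ gates, and it contains none if $f=K$. So the path contains at most $N$ gates. Its contribution has magnitude at most $\mathbf u^F(1+\mathbf u)^N|b_j|$ times the weight of its route.

*The number of terms.* On a fixed route, a path is determined by the gates at which it drops. Let $I$ be the set of those $f$ for which the drop from level $f$ is the path's first drop in its cell. Given $I$, the cells of these drops can be chosen in $\binom n{|I|}$ ways, because they are distinct and their order is forced. Every other drop occurs in the same cell as the drop before it.

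Now choose the gates in the order $f=0,\dots,F-1$. There are at most $3$ choices if $f\in I$, by (a), and at most $5f$ choices if $f\notin I$, by (b). (No path has $0\notin I$, in agreement with the factor $5\cdot0$.) Summing over $I$, we find that at most $q_F(n)$ paths follow the route.

The routes from $b_j$ have total weight $B_{j,n}(s)$, so summing over routes and over $j$ proves the lemma. ∎

**Theorem 4.3** (Hermes, 2019). *Let $n,K\ge1$, let $b_0,\dots,b_n\in\mathbb F$, and let $s\in\mathbb F\cap[0,1]$. If no underflow or overflow occurs, then*

$$
|p(s)-\mathtt{CompDeCasteljauK}(p,s,K)|\le\left[\mathbf u+\mathcal O(\mathbf u^2)\right]|p(s)|+\left[q_K(n)\,\mathbf u^K+\mathcal O(\mathbf u^{K+1})\right]\widetilde p(s),
$$

*where $q_K(n)=3^K\binom nK+\mathcal O(n^{K-1})$. In particular, (1.1) holds whenever $p(s)\ne0$.*

*Proof.* By (4.4), the numbers passed to $\mathtt{SumK}$ have sum $S=p(s)-v_K$. Lemma 4.1 therefore bounds the left side by

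$$
|v_K|+\left(\mathbf u+\mathcal O(\mathbf u^2)\right)\left(|p(s)|+|v_K|\right)+\mathcal O(\mathbf u^K)\,R_0 .
$$

Lemma 4.2 gives $|v_K|\le[q_K(n)\mathbf u^K+\mathcal O(\mathbf u^{K+1})]\,\widetilde p(s)$ and $R_0\le\mathcal O(\mathbf u)\,\widetilde p(s)$, which proves the inequality. In (4.5) with $F=K$, the full set $I$ contributes $3^K\binom nK$. Every other set has $|I|\le K-1$ and contributes $\mathcal O(n^{K-1})$. ∎

To evaluate (4.5), expand $\prod_{f=0}^{K-1}(3X+5f)$ and replace each $X^i$ by $\binom ni$. The first four cases are exactly the multipliers tabulated by Hermes.

| $K$ | Product | $q_K(n)$ |
|---|---|---|
| 1 | $3X$ | $3\binom n1$ |
| 2 | $3X(3X+5)$ | $9\binom n2+15\binom n1$ |
| 3 | $3X(3X+5)(3X+10)$ | $27\binom n3+135\binom n2+150\binom n1$ |
| 4 | $3X(3X+5)(3X+10)(3X+15)$ | $81\binom n4+810\binom n3+2475\binom n2+2250\binom n1$ |

## 5. Future Work

Fact (b) charges every error for all $5F$ additions of level $F$, although errors late in the list meet far fewer. A count that uses their positions could reduce the lower order terms of $q_K(n)$. We make no claim that the present constants are attained in floating point arithmetic.

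## Appendix A. Algorithms

Step 3 of Algorithm 4.1 applies the summation routine of Ogita et al. (2005) to a vector of length $K$.

**Algorithm A.1** ($\mathtt{SumK}$).

```
function SumK((w_0, ..., w_{K-1}), K)
    repeat K - 1 times
        for j = 1, ..., K - 1
            [w_j, w_{j-1}] = TwoSum(w_j, w_{j-1})
    return w_0 ⊕ w_1 ⊕ ... ⊕ w_{K-1}
```
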